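\documentclass{amsart}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\title{Exact sectors for finite free heat flows in complex time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Under the rectangular finite free heat flow with parameter $n$, a degree-$d$ polynomial with nonnegative roots has nonzero, distinct roots at all positive times. We study the largest sectors of complex time to which these two statements extend. For nonvanishing of the roots, the sector is exactly the zero-free sector of the $(d,n)$ Pad\'e approximant to $e^z$. For separation under the ordinary finite free heat flow with real initial roots, we prove that every extremal polynomial has exactly two distinct roots, and that the optimal half-angle $\theta_d$ satisfies $\sqrt d\,\theta_d\to\tau_*$, where $\tau_*>0$ is the least distance from the real axis of a time at which the Pearcey integral has a multiple zero. For the rectangular flow, we reduce the problem to polynomials with at most two distinct positive roots, and we show that the optimal half-angle tends to $\theta_d/2$ as $n\to\infty$ with $d$ fixed.
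\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The heat semigroup on the line extends holomorphically to the half-plane $\re t>0$. On polynomials it extends to every complex time, because the exponential series terminates. With the direction of time reversed, it becomes the \emph{finite free heat flow}
\begin{equation}\label{eq:A}
q(x,t)=e^{-t\partial_x^2/2}q(x),
\end{equation}
which we call the \emph{ordinary} flow. If $q$ has real roots, then for $t>0$ the roots of $q(x,t)$ are real and distinct, and they obey a first-order Calogero--Moser system \cite{Cal,CSV,Tao}. They are algebraic functions of $t$, and can branch only at the complex times when two of them collide. Sokal \cite{Sok} posed the problem of deciding at which complex times this can happen.\footnote{We know this lecture only from its abstract, which also announces conjectures. Some of the statements proved here may be among them.}

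Cuenca and McSwiggen \cite{CM} studied the counterpart of \eqref{eq:A} for singular values, the \emph{rectangular finite free heat flow}
\begin{equation}\label{eq:B}
p(x,t)=e^{-2t\Ll}p(x),\qquad \Ll=x\partial_x^2+(n+1)\partial_x .
\end{equation}
They take $n\ge\deg p$; we allow any integer $n\ge0$. Their Theorem 3.4 says that nonnegative initial roots become positive and distinct for all $t>0$. We ask how far this theorem extends into complex time.

Dilating the initial roots multiplies time by a positive constant, so the natural answer is an angle. Let $\Pp_d$ be the set of nonzero real polynomials of degree at most $d$ with only real roots, and let $\Pp_d^+$ be the subset with only nonnegative roots. With $t$ ranging over $\C\setminus\{0\}$ and $|\arg t|\le\pi$, define
\begin{align*}
\alpha_{d,n}&=\inf\{|\arg t| : p(0,t)=0 \text{ for some } p\in\Pp_d^+\},\\
\theta_{d,n}&=\inf\{|\arg t| : p(\cdot,t)\text{ has a zero or multiple root for some } p\in\Pp_d^+\},\\
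\theta_{d}&=\inf\{|\arg t| : q(\cdot,t)\text{ has a multiple root for some } q\in\Pp_d\}.
\end{align*}
The first two angles refer to \eqref{eq:B} and the third to \eqref{eq:A}. We call a polynomial \emph{extremal} if it attains the relevant infimum. Our aim is to find the extremal polynomials, and with them exact values and sharp constants.

Earlier work on complex time has mainly concerned particular polynomials or limiting root distributions. H\"ofert, Jalowy and Kabluchko \cite{HJK} find the limiting distribution for high powers of a fixed polynomial at any complex time. Saff and Varga \cite{SV1,SV3} found zero-free sectors for Pad\'e approximants to $e^z$, which turn out to correspond to the initial condition $(x-1)^d$. Sendov and Sendov \cite{SS} showed that differentiation preserves zero-free sectors of polynomials with nonnegative coefficients, a statement close in spirit to Theorem \ref{thm:pade}.

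Several of our tools have known antecedents. The reduction to few distinct roots resembles the degree principle for symmetric polynomials \cite{Rie} and the pinching argument of \cite{MSS}. The Pearcey integral is known to govern the merging of two clusters of eigenvalues \cite{BH,BK}. Lemma \ref{lem:reg} is a finite-degree relative of Biane's regularity theory \cite{Bia}, proved by the method of characteristics as in \cite{HL}.

\subsection{Overview and main results}

Section \ref{sec:basic} collects formulas for the two flows and describes how a collision moves when the initial condition is perturbed.

Section \ref{sec:ext} identifies the extremal polynomials. For $d\ge2$ and $n\ge0$, those for $\alpha_{d,n}$ are exactly the multiples of $(x-a)^d$ with $a>0$. Hence $\alpha_{d,n}$ is the least absolute argument of a zero of the $(d,n)$ Pad\'e approximant to $e^z$ (Theorem \ref{thm:pade}). Every extremal polynomial for $\theta_d$ has exactly two distinct roots, so $\theta_d$ can be read off from $\lfloor d/2\rfloor$ explicit discriminants (Theorem \ref{thm:two}). For $\theta_{d,n}$ it suffices to consider $x^j(x-a)^k(x-b)^l$ (Theorem \ref{thm:rect}).

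Section \ref{sec:asym} proves that
\[
\lim_{n\to\infty}\theta_{d,n}=\frac{\theta_d}{2}\quad(d\ge2\text{ fixed}),\qquad \lim_{d\to\infty}\sqrt d\,\theta_d=\tau_*,
\]
where $\tau_*\in(0,\infty)$ is defined by the Pearcey integral (Theorems \ref{thm:half} and \ref{thm:pearcey}). The two halves of the theorem of Cuenca and McSwiggen thus behave very differently. For $n\ge d$ the roots stay away from zero on the whole right half-plane, while for every $n$ they can collide at an angle at most $(\tau_*+o(1))/\sqrt d$.

Section \ref{sec:further} draws a consequence for the rectangular Fisher information and lists what remains open. In particular, we do not determine the sharp constant for $\theta_{d,n}$ when $n/d$ stays bounded.

\section{Collisions and their perturbations}\label{sec:basic}

We write $T_t$ for either of the operators in \eqref{eq:A} and \eqref{eq:B}, and put $\nu=n+1$. A \emph{collision} of $p$ is a pair $(z,t)$ with $t\ne0$ and $T_tp(z)=(T_tp)'(z)=0$. By complex conjugation we may always assume $\im t\ge0$.

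\subsection{Basic formulas}

The ordinary flow commutes with $\partial_x$ and satisfies
\begin{equation}\label{eq:comm}
T_t(xq)=(x-t\partial_x)T_tq .
\end{equation}
For $\re t>0$ it is given by an integral over any vertical line:
\begin{equation}\label{eq:int}
T_tq(z)=\frac1{i\sqrt{2\pi t}}\int q(w)e^{(w-z)^2/2t}\,dw .
\end{equation}
The rectangular flow sends $x^k$ to $(-2t)^kk!\,L_k^{(n)}(x/2t)$, where $L_k^{(n)}$ is the Laguerre polynomial. Therefore
\begin{equation}\label{eq:zero}
T_tp(0)=\frac1{n!}\int_0^\infty p(-2tw)\,w^ne^{-w}\,dw,
\end{equation}
and, as formal power series in $\mu$,
\begin{equation}\label{eq:gen}
T_te^{\mu x}=(1+2t\mu)^{-\nu}\exp\frac{\mu x}{1+2t\mu}.
\end{equation}

Suppose $T_tp$ has a root of multiplicity $j$ at $z$. Set $c=1$ for the ordinary flow and $c=4z$ for the rectangular flow. Rescaling the generator gives, locally uniformly as $\eta\to0$,
\begin{equation}\label{eq:local}
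\eta^{-j}\,T_{t+\eta^2\tau}\,p(z+\eta\xi)\longrightarrow Ce^{-c\tau\partial_\xi^2/2}\xi^j,\qquad C\neq0 .
\end{equation}

For $t>0$ the flows preserve $\Pp_d$ and $\Pp_d^+$ respectively \cite{MSS,GM}. In the rectangular case \eqref{eq:zero} excludes a root at zero. In both cases \eqref{eq:local} with $\tau=-1$ excludes a multiple root, which would produce nonreal roots at a slightly earlier time. This is the argument of \cite{CSV}, and it recovers the real-time theorem for all $n\ge0$. In particular, each initial condition has only finitely many collisions.

We will often use the fact that an isolated solution of $m$ holomorphic equations in $m$ unknowns \emph{persists} under locally uniform perturbation. For example, multiplying by powers of $1-\eta x$ with $\eta\downarrow0$ shows that the three angles do not change if the degree is required to equal $d$.

\subsection{Perturbing a collision}

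\begin{lemma}\label{lem:pert}
Suppose $f=T_tp$ has a root of multiplicity exactly two at $z$, and $c\neq0$. For small $g$ of bounded degree, $p+g$ has a collision at a time
\[
t(g)=t+\frac{2\,T_tg(z)}{c f''(z)}+O(\|g\|^2).
\]
If $T_tg(z)=0$, then
\[
t(g)=t-\frac{(T_tg)'(z)^2}{cf''(z)^2}+O(\|g\|^3).
\]
\end{lemma}

\begin{proof}
For $s$ near $t$, the polynomial $T_s(p+g)$ has a unique critical point near $z$. Its critical value $V(s,g)$ is holomorphic, and $\partial_sV(t,0)=-cf''(z)/2\ne0$. Also $V(t,g)=T_tg(z)+O(\|g\|^2)$. When $T_tg(z)=0$, we have $V(t,g)=-(T_tg)'(z)^2/2f''(z)+O(\|g\|^3)$. Now solve $V(s,g)=0$ for $s$.
\end{proof}

\begin{lemma}\label{lem:att}
The infima $\alpha_{d,n}$ for $d\ge1$ and $\theta_d$ for $d\ge2$ are attained, and hence positive.
\end{lemma}

\begin{proof}
Take a minimizing sequence, normalized so that $|t|=1$ and the coefficient vector has norm one. Limits stay in $\Pp_d^+$ or $\Pp_d$ by Hurwitz's theorem. This settles $\alpha_{d,n}$.

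For $\theta_d$, first translate so that the multiple root $z$ has real part zero. If $|\im z|\to\infty$, then $q(z+x)/q(z)\to1$ coefficientwise, so $T_tq(z)\ne0$ eventually. Thus $z$ is bounded, and we can pass to a limit.
\end{proof}

\subsection{Degeneration of the rectangular flow}

Far from the origin, or for large $n$, the rectangular flow reduces to the ordinary one. In the next lemma $T_t$ is the rectangular flow and $q(\xi,t)$ is the ordinary flow.

\begin{lemma}\label{lem:deg}
Fix $d\ge2$.

\emph{(i)} Let $q\in\Pp_d$. If $n$ is fixed and $p(x)=q((x-X)/2\sqrt X)$, then
\[
T_tp(X+2\sqrt X\xi)\to q(\xi,t)\qquad\text{as }X\to\infty .
\]
If $X=\nu^{3/4}$ and $p(x)=q((x-X)/2\sqrt\nu)$, then
\[
T_tp(X+2\nu t+2\sqrt\nu\,\xi)\to q(\xi,t^2)\qquad\text{as }n\to\infty .
\]
Both limits are locally uniform, and in both cases $p\in\Pp_d^+$ eventually.

\emph{(ii)} Consider a sequence of data $(n,p,z,t)$ with $p\in\Pp_d^+$ and $T_tp(z)=0$. Assume that $t\to e^{i\theta}$ with $0\le\theta<\pi$, and that $n+|z|\to\infty$. Then $z\ne0$ eventually. If each $z$ is a multiple root, then $\theta\ge\theta_d/2$; if in addition $n$ is bounded, then $\theta\ge\theta_d$.
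\end{lemma}

\begin{proof}
Put $y=z-2\nu t$. By \eqref{eq:gen},
\[
T_tp(z)=\Sigma(\partial)p(y),\qquad (T_tp)'(z)=\Sigma(\partial)\frac{\partial}{1+2t\partial}\,p(y),
\]
where $\Sigma$ is the power series with
\[
\log\Sigma(\mu)=-2t(y+\nu t)\mu^2+\sum_{j\ge3}O(\nu+|y|)\,\mu^j .
\]
Part (i) follows by substitution.

For (ii), let $L^2=\nu+|y|$, which tends to infinity. Along a subsequence, $\Sigma(\partial/L)\to e^{-\sigma\partial^2/2}$ with $\sigma=\lim4t(y+\nu t)/L^2$.

The distance from $y$ to $[0,\infty)$ is $O(L)$. Otherwise $p(y+L\xi)/p(y)\to1$ along a subsequence, contradicting $T_tp(z)=0$. So we may assume $y/L^2\to\rho\in[0,1]$. Then
\[
z/L^2\to\rho+2(1-\rho)e^{i\theta}\ne0,\qquad \sigma=4e^{i\theta}\big(\rho+(1-\rho)e^{i\theta}\big)\neq0 .
\]
After normalization, $p(\re y+L\xi)$ converges along a subsequence to some $q\in\Pp_d$. If the roots $z$ are multiple, then $q(\cdot,\sigma)$ has a multiple root. Hence $\theta_d\le|\arg\sigma|\le2\theta$. When $n$ is bounded, $\rho=1$ and $\arg\sigma=\theta$.
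\end{proof}

\section{Extremal polynomials}\label{sec:ext}

The three proofs in this section share an idea. At an extremal polynomial, the complex equations describing a collision impose fewer real conditions than expected. If there are too many distinct roots, this leaves room for a line segment of extremal polynomials.

For a root $a$ of $p$, we write $m_a$ for its multiplicity and $p_a=p/(x-a)$. Adding to $p$ a small real combination of $p_{a_1},\dots,p_{a_r}$, with the $a_i$ distinct, moves one copy of each $a_i$ along the real line and fixes all other roots. The copy of $a_i$ really moves if the coefficient of $p_{a_i}$ is nonzero.

\subsection{Nonvanishing of the roots}

The numerator of the $(d,n)$ Pad\'e approximant to $e^z$ is
\[
R_{d,n}(z)=\frac1{(d+n)!}\int_0^\infty(z+w)^dw^ne^{-w}\,dw=\sum_{j=0}^d\binom dj\frac{(d+n-j)!}{(d+n)!}\,z^j .
\]

\begin{theorem}\label{thm:pade}
For $d\ge2$ and $n\ge0$,
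\[
\alpha_{d,n}=\min\{|\arg z| : R_{d,n}(z)=0\}.
\]
The extremal polynomials are exactly the multiples of $(x-a)^d$ with $a>0$.
\end{theorem}

\begin{proof}
By \eqref{eq:zero}, the flow of $(x-a)^d$ vanishes at the origin exactly when $R_{d,n}(a/2t)=0$. So it suffices to show that an extremal polynomial has degree $d$ and only one distinct root.

Write $\ell_t(g)=T_tg(0)$ and $\phi(t)=\ell_t(p)$. Checking on monomials gives
\begin{equation}\label{eq:ids}
\ell_t(xg)=-2t\,\ell_t(xg'+\nu g),\qquad t\phi'(t)=\ell_t(xp')=-2t\,\ell_t(\Ll p).
\end{equation}
If $\phi(t)=0\neq\phi'(t)$, then replacing $p$ by $p+g$ moves this zero of $\phi$ to
\begin{equation}\label{eq:move}
t-\ell_t(g)/\phi'(t)+O(\|g\|^2).
\end{equation}

We first show that $\alpha_{d,n}$ decreases strictly with $d$. We have $\alpha_{1,n}=\pi$, and $\alpha_{2,n}<\pi$ because $R_{2,n}$ has nonreal zeros. For $d\ge2$, take an extremal $p$ of least degree, with time $t$. By Rolle's theorem, $\Ll p=x^{-n}(x^{n+1}p')'$ has nonnegative roots. It has lower degree than $p$, so $\phi'(t)\ne0$. Take $g=-\eta xp$ with small $\eta>0$. By \eqref{eq:ids} and \eqref{eq:move}, the time moves to $t-2\eta t^2+O(\eta^2)$, which has smaller argument. Hence $\alpha_{d+1,n}<\alpha_{d,n}$.

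Now let $p$ be any extremal polynomial, with time $t\notin\R$. By strict monotonicity, $p$ has degree $d$, and neither $\phi'(t)$ nor any $\ell_t(p_a)$ vanishes. Put $\ell=\ell_t/(t\phi'(t))$.

\emph{Each $\ell(p_a)$ is real.} For $a>0$ this follows from \eqref{eq:move}, since $p\pm\eta p_a\in\Pp_d^+$. If $0$ is a root, the first identity in \eqref{eq:ids} with $g=p_0$ gives
\[
(m_0+n)\,\ell(p_0)=-\sum_{a>0}m_a\ell(p_a),
\]
which is real.

\emph{No positive root is simple.} If $a>0$ is simple, then
\[
xp_a'=\sum_{b\ne a}m_b\,\frac{ap_a-bp_b}{a-b},
\]
so $\ell(xp_a')$ is real. The first identity in \eqref{eq:ids} reads $a\,\ell(p_a)=-2t\,\ell(xp_a'+\nu p_a)$. The left side is real and nonzero, so $t$ is real, a contradiction.

Finally, suppose $p$ has roots $a>b\ge0$, and let $g=\ell(p_b)p_a-\ell(p_a)p_b$. Then $\ell(g)=0$. For small $\eta$ of a suitable sign, $p+\eta g$ lies in $\Pp_d^+$ and is therefore extremal. It has a simple positive root near $a$, which we have just ruled out.
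\end{proof}

The results of Saff and Varga on $R_{d,n}$ now apply to every initial condition.

\begin{corollary}\label{cor:sv}
For $d\ge2$ and $n\ge0$ we have $\alpha_{d,n}>\arccos\frac{d-n-2}{d+n}$. In particular $\alpha_{d,n}>\pi/2$ when $n\ge d-2$. If $d\to\infty$ and $d/n\to\lambda\in(0,\infty)$, then $\alpha_{d,n}\to\arccos\frac{\lambda-1}{\lambda+1}$.
\end{corollary}

\begin{proof}
By \cite{SV1}, $R_{d,n}$ has no zeros with $|\arg z|\le\arccos\frac{d-n-2}{d+n}$. By \cite{SV3}, along any sequence as in the statement, the zeros of $R_{d,n}((d+n)z)$ accumulate at $\exp(\pm i\arccos\frac{\lambda-1}{\lambda+1})$. Apply Theorem \ref{thm:pade}.
\end{proof}

\subsection{Separation under the ordinary flow}

\begin{theorem}\label{thm:two}
Let $d\ge2$. Every extremal polynomial for $\theta_d$ has degree $d$ and exactly two distinct roots. Consequently, $\theta_d$ is the least value of $|\arg t|$ among the nonzero roots $t$ of the discriminants
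\[
\operatorname{Disc}_x\Big(e^{-t\partial_x^2/2}\,x^k(x-1)^{d-k}\Big),\qquad 1\le k\le d/2 .
\]
\end{theorem}

\begin{proof}
The case $d=2$ is immediate, with $\theta_2=\pi$. The polynomial $(x-1)^2(x+2)$ evolves to $x^3-3(1+t)x+2$, which has a multiple root when $(1+t)^3=1$. So $\theta_3\le5\pi/6$, and $0<\theta_d<\pi$ for $d\ge3$.

For $d\ge3$, take an extremal $p$ of least degree, with collision $(z,t)$, and let $f=T_tp$. Then $f''(z)\ne0$, since otherwise $p'$ would be extremal. For $g=-\eta xp$, \eqref{eq:comm} gives $T_tg(z)=0$ and $(T_tg)'(z)=\eta tf''(z)$. By Lemma \ref{lem:pert}, the time moves to $t-\eta^2t^2+O(\eta^3)$, which has smaller argument. Thus $\theta_d$ decreases strictly with $d$.

Now let $p$ be any extremal polynomial, with collision $(z,t)$ and $f=T_tp$. By strict monotonicity, $p$ has degree $d$ and $f''(z)\ne0$. Put $\ell(g)=T_tg(z)/(tf''(z))$. Lemma \ref{lem:pert} shows that $\ell(p_a)$ is real for each root $a$. Evaluating $f=(x-a-t\partial_x)T_tp_a$ at $z$ gives
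\begin{equation}\label{eq:key}
\ell(p_a')=\frac{z-a}{t}\,\ell(p_a).
\end{equation}
So $\ell(p_a)\neq0$, as otherwise $p_a$ would be extremal.

If $a$ is simple, then $p_a'=\sum_{b\neq a}m_b(p_a-p_b)/(a-b)$. Thus $\ell(p_a')$ is real, and by \eqref{eq:key} so is $(z-a)/t$. Since $t\notin\R$, this holds for at most one real $a$. Therefore \emph{an extremal polynomial has at most one simple root}.

Suppose $p$ has three distinct roots $a_1,a_2,a_3$. The two real equations
\[
\sum_ic_i\,\ell(p_{a_i})=0,\qquad \sum_ic_ia_i\,\ell(p_{a_i})=0
\]
have a real solution in which every $c_i$ is nonzero. By \eqref{eq:key}, $g=\sum_ic_ip_{a_i}$ satisfies $\ell(g)=\ell(g')=0$. Hence $p+\eta g$ is extremal for small real $\eta\neq0$. It has three simple roots, a contradiction.

A polynomial with a single distinct root evolves into a Hermite polynomial and has no collisions. So there are exactly two distinct roots. An affine change of variable moves them to $0$ and $1$.
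\end{proof}

\begin{remark}
The theorem gives $\theta_3=5\pi/6$. For $d=4$, the nonzero collision times of $(x^2-1)^2$ are $-2/3$ and $(-1\pm i\sqrt2)/3$. Those of $x^3(x-1)$ are the roots of $256t^3+96t^2+15t+1$, whose least absolute argument is about $133^\circ$. Thus $\theta_4=\arccos(-1/\sqrt3)$, about $125^\circ$.
\end{remark}

\subsection{Separation under the rectangular flow}

\begin{theorem}\label{thm:rect}
Let $d\ge2$ and $n\ge0$. Then $0<\theta_{d,n}\le\theta_d$, and the infimum defining $\theta_{d,n}$ may be restricted to the polynomials
\[
x^j(x-a)^k(x-b)^l,\qquad a,b>0,\quad j+k+l\le d .
\]
If $\theta_{d,n}<\theta_d$, then one of these polynomials is extremal.
\end{theorem}

\begin{proof}
Apply the first limit in Lemma \ref{lem:deg}(i) to an extremal polynomial for $\theta_d$. By Theorem \ref{thm:two} and persistence, polynomials with two distinct positive roots have collisions at angles tending to $\theta_d$. So $\theta_{d,n}\le\theta_d$, and we are done if equality holds.

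Suppose $\theta_{d,n}<\theta_d$. By Lemma \ref{lem:deg}(ii), the zero or multiple root stays bounded along a minimizing sequence with $|t|=1$. So the infimum is attained, at some $(z,t)$ with $0<\arg t<\pi$. If $z=0$, then $\theta_{d,n}=\alpha_{d,n}$ and Theorem \ref{thm:pade} applies. Assume $z\ne0$.

Among the elements of $\Pp_d^+$ with a collision at $(z,t)$, consider the monic ones of least degree. They form a compact set, since an unbounded sequence would have a normalized limit of lower degree. Choose $p$ in this set whose coefficient vector has maximal Euclidean norm.

Suppose $p$ has three distinct positive roots, and let $V$ be the real span of the corresponding three $p_a$. It suffices to find a nonzero $g\in V$ with
\begin{equation}\label{eq:pencil}
T_tg(z)=(T_tg)'(z)=0 .
\end{equation}
Indeed, $p\pm\eta g$ then both lie in the set for small $\eta$, and one of them has larger norm. Let $j\ge2$ be the multiplicity of the root $z$.

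\emph{The case $j=2$.} By extremality and the first formula of Lemma \ref{lem:pert}, the values $T_tg(z)$ for $g\in V$ lie on one real line in $\C$. Hence $K=\{g\in V:T_tg(z)=0\}$ has dimension at least two. If $g\mapsto(T_tg)'(z)$ were injective on $K$, it would map $K$ onto $\C$. The second formula of Lemma \ref{lem:pert} would then move $t$ in an arbitrary direction, which is impossible. This gives \eqref{eq:pencil}.

\emph{The case $j\ge3$.} We claim that $\gamma=T_tg(z)$ vanishes for all $g\in V$. Suppose not. Applying the rescaling \eqref{eq:local} to $p\pm\eta^jg$ gives the limit
\[
C\sigma^j\mathrm{He}_j(\xi/\sigma)\pm\gamma,\qquad \sigma^2=c\tau,
\]
where $\mathrm{He}_j$ is the monic Hermite polynomial. Let $h\ne0$ be a critical value of $\mathrm{He}_j$. Whenever $C^2h^2(c\tau)^j=\gamma^2$, the limit has a multiple root for one choice of sign, and this isolated collision persists. These values of $\tau$ are the vertices of a regular $j$-gon centered at $0$. One of them has $\im(\tau/t)<0$, contradicting extremality.

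This proves the claim. The real-linear map $g\mapsto(T_tg)'(z)$ from $V\cong\R^3$ to $\C$ has a kernel, which gives \eqref{eq:pencil}.
\end{proof}

\section{Asymptotics}\label{sec:asym}

We consider first the limit $n\to\infty$ at fixed degree, and then the high-degree limit of $\theta_d$.

\subsection{Large rectangular parameter}

\begin{theorem}\label{thm:half}
For each fixed $d\ge2$, we have $\theta_{d,n}\to\theta_d/2$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Apply the second limit in Lemma \ref{lem:deg}(i) to an extremal polynomial for $\theta_d$. Persistence gives $\limsup\theta_{d,n}\le\theta_d/2$. Lemma \ref{lem:deg}(ii) gives $\liminf\theta_{d,n}\ge\theta_d/2$.
\end{proof}

\subsection{High-degree asymptotics}

For the rest of this section $T_t$ is the ordinary flow. The Pearcey integral
\[
P(\xi,\tau)=\int_\R\exp\Big(-\frac{y^4}4+\frac{\tau y^2}2+i\xi y\Big)\,dy
\]
is entire, and it satisfies $\partial_\tau P=-\frac12\partial_\xi^2P$ and $\partial_\xi^3P+\tau\partial_\xi P=\xi P$. Define
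\[
\tau_*=\inf\{|\im\tau| : P(\cdot,\tau)\text{ has a multiple zero in }\C\}.
\]
This number is finite. Indeed, $P(0,\tau)$ has order at most two and is asymptotic to $\sqrt{2\pi/|\tau|}$ as $\tau\to-\infty$. By Hadamard's theorem it has a zero, and $P$ is even in $\xi$.

\begin{theorem}\label{thm:pearcey}
The infimum $\tau_*$ is positive and attained, and
\[
\lim_{d\to\infty}\sqrt d\,\theta_d=\tau_* .
\]
Consequently, $\displaystyle\lim_{d\to\infty}\lim_{n\to\infty}\sqrt d\,\theta_{d,n}=\tau_*/2$.
\end{theorem}

The difficulty is to show that extremal collisions do not escape from the scaling window of the Pearcey integral. This rests on a real-time estimate. For a polynomial $f$ with real roots $x_1,\dots,x_d$, and for $z=u+iy$ with $y>0$, write
\[
m=\frac{f'}{f},\qquad \Lambda=\sum_j\frac1{|z-x_j|^2},\qquad \kappa=-\im m=y\Lambda .
\]

\begin{lemma}\label{lem:reg}
Let $f=T_tp$, where $p$ has degree $d$ and real roots, and $t>0$. At every point where $\kappa y\ge6$,
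\[
\partial_y\kappa\le e^2\Big(\frac{4d}{\kappa^2t^2}+\frac6{y^2}\Big).
\]
\end{lemma}

\begin{proof}
Put $Q=\sum_j|z-x_j|^{-4}$, so that $\Lambda^2/d\le Q\le\Lambda/y^2$. Put $\delta=\Lambda+\re m'=2y^2Q$, so that $\partial_y\kappa=\Lambda-\delta$.

The heat equation gives $\partial_tm+mm'=-m''/2$. Along a characteristic $\dot z=m$, we therefore have
\[
\dot y=-\kappa,\qquad \dot\kappa=\tfrac12\im m'',\qquad \tfrac{d}{dt}m'=-m'^2-\tfrac12m''' .
\]
Since $|\im m''|\le6yQ$ and $|m'''|\le6Q$, it follows that
\[
|\dot\kappa|\le\frac{3\kappa}{y^2},\qquad \frac{\dot\Lambda}\Lambda\le\Lambda+\frac3{y^2},\qquad \dot\delta\ge\Lambda^2-(\Lambda-\delta)^2-6Q=\delta\Big(2\Lambda-\delta-\frac3{y^2}\Big).
\]
Hence $g=(\Lambda/\delta-1)/y$ satisfies
\begin{equation}\label{eq:gron}
\dot g\le\frac{6g}{y^2}+\frac6{y^3}.
\end{equation}

Follow the characteristic through the given point backward to time $0$, and denote its values at time $s$ by a subscript. Since $|d\kappa_s/dy_s|\le3/y_s^2$, we have $|\kappa_s-\kappa|\le3/y\le\kappa/2$. Therefore
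\[
y_0\ge\frac{\kappa t}2,\qquad \int_0^t\frac{ds}{y_s^2}\le\frac2{\kappa y},\qquad \int_0^t\frac{ds}{y_s^3}\le\frac1{\kappa y^2}.
\]
At time zero,
\[
g_0\le\frac{\Lambda_0}{2y_0^3Q_0}\le\frac d{2\kappa_0y_0^2}\le\frac{4d}{\kappa^3t^2}.
\]
Gronwall's inequality applied to \eqref{eq:gron} gives $g\le e^2\big(4d/(\kappa^3t^2)+6/(\kappa y^2)\big)$. Finally, $\Lambda-\delta=\delta yg\le\kappa\max(g,0)$.
\end{proof}

Set $\sigma=1+i$. For an entire function with $|F(x)|\le Ce^{|x|^2/8}$, define
\[
T_\sigma F(x)=\frac1{\sqrt{2\pi}}\int_\R F(x+i\sqrt\sigma\,Y)\,e^{-Y^2/2}\,dY .
\]
This extends the flow on polynomials and obeys the same commutation rules. It is injective, by the injectivity of the Fourier transform.

\begin{proposition}\label{prop:compact}
Consider a sequence of real-rooted polynomials $p$ of degree $d\to\infty$, with collisions at times $1+i\epsilon$, where $0<\epsilon=O(d^{-1/2})$. Let $f=T_{1-\epsilon}p$. Along a subsequence, there are real numbers $u,v,C$, depending on $p$, such that
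\[
F(x)=Cf(u+\sqrt\epsilon\,x)\,e^{-v\sqrt\epsilon\,x}
\]
converges locally uniformly to some $F_\infty\not\equiv0$. Moreover $|F_\infty(x)|\le e^{|x|^2/8}$, and $T_\sigma F_\infty$ has a multiple zero.
\end{proposition}

\begin{proof}
Let $\zeta$ be the multiple root of $T_{\epsilon\sigma}f$. Call $w=u+iy$ \emph{admissible} if
\[
y\ge\sqrt\epsilon,\qquad \epsilon\Lambda(w)\le\tfrac14,\qquad |\zeta-u-\epsilon\sigma\re m(w)|\le y .
\]
Points high on the imaginary axis are admissible, and the admissible points of bounded height form a compact set. Choose one with minimal $y$, and put
\[
v=\re m(w),\qquad N=\frac{y^2}\epsilon,\qquad \xi=\frac{\zeta-u-\epsilon\sigma v}{y},\qquad \Phi(\omega)=\frac{f(u+y\omega)e^{-vy\omega}}{|f(w)|}.
\]
Then $|\Phi(i)|=1$, $N\ge1$ and $|\xi|\le1$. Passing to a subsequence, assume $\xi\to\xi_\infty$.

With $b_j=(x_j-u)/y$, we have $vy=-\sum_jb_j/(1+b_j^2)$. The inequality $\log r\le r-1$ gives
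\begin{equation}\label{eq:growth}
\log|\Phi(\omega)|\le\frac12\sum_j\frac{|\omega|^2-1}{1+b_j^2}\le\frac{N|\omega|^2}8 .
\end{equation}
Conjugating the flow by $e^{vz}$ shows that $e^{-\sigma\partial^2/2N}\Phi$ has a multiple zero at $\xi$. By \eqref{eq:int}, this means
\begin{equation}\label{eq:moments}
\int_\Gamma\omega^j\,\Phi(\omega)\,e^{N(\omega-\xi)^2/2\sigma}\,d\omega=0\qquad(j=0,1),
\end{equation}
where we may take $\Gamma=\xi_\infty+i\sigma\R$.

If $N$ is bounded, the proposition follows with $F(x)=\Phi(x/\sqrt N)$, by \eqref{eq:growth}, Montel's theorem and dominated convergence. We therefore suppose that $N\to\infty$ along a subsequence, and derive a contradiction.

\medskip\noindent\emph{Step 1: the logarithmic derivative becomes constant.}
The function
\[
\mu(\omega)=\frac{\Phi'(\omega)}{N\Phi(\omega)}=\frac\epsilon y\big(m(u+y\omega)-v\big)
\]
maps the upper half-plane to the lower one, and $\mu(i)=-i\epsilon\Lambda(w)$. Along a subsequence it converges locally uniformly to some $\mu_\infty$, with $\mu_\infty(i)=-i\rho$ and $0\le\rho\le1/4$. We claim that $\mu_\infty\equiv-i\rho$. For $\rho=0$ this follows from the open mapping theorem.

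For $\rho>0$, the harmonic function $h=-\im\mu_\infty$ is positive. Thus $\kappa(u+y\omega)$ is of order $y/\epsilon$ for $\omega$ in compact sets. Lemma \ref{lem:reg} applies there, and it bounds the vertical derivative of $-\im\mu$ above by $O((d\epsilon^2+1)/N)=o(1)$.

So minus the vertical derivative of $h$ is a nonnegative harmonic function. If it were not identically zero, Harnack's inequality would bound it below by a positive multiple of $1/Y$ at $iY$, for $Y\ge1$. This would force $h(iY)\to-\infty$. Hence $h$ depends only on $\re\omega$. Being positive and harmonic, it is constant, which proves the claim.

\medskip\noindent\emph{Step 2: if $\rho=0$, then $\xi_\infty$ is not real.}
Otherwise consider $w'=u+y(\xi_\infty+i/2)$. By Step 1,
\[
\epsilon\Lambda(w')\to0,\qquad \zeta-\re w'-\epsilon\sigma\re m(w')=o(y).
\]
Also $y/2\ge\sqrt\epsilon$ eventually. So $w'$ is admissible, contradicting the minimality of $y$.

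\medskip\noindent\emph{Step 3: Laplace's method.}
By Step 1 and reflection, $N^{-1}\log|\Phi|\to\rho(|\im\omega|-1)$ locally uniformly off the real axis. Since $|\Phi|$ increases with $|\im\omega|$, the same function is a locally uniform asymptotic upper bound on all of $\C$.

Let $S=N^{-1}\log\Phi+(\omega-\xi)^2/2\sigma$. At the point $\omega=\xi_\infty+i\sigma Y$ of $\Gamma$, the limiting profile of $\re S$ is
\[
\rho\,|\im\xi_\infty+Y|-\rho-Y^2/2 .
\]
The tails are controlled by \eqref{eq:growth}, which gives $\re S\le-Y^2/4+O(1+|Y|)$.

If $\im\xi_\infty\neq0$, the profile has a unique maximum, at $Y=\rho\operatorname{sgn}\im\xi_\infty$. Otherwise $\rho>0$ by Step 2, and there are exactly two maxima, at $Y=\pm\rho$. Each maximum point $\omega_*$ is nonreal, and $S'\to(\omega-\omega_*)/\sigma$ near it. So $S$ has a saddle point tending to $\omega_*$.

Shift $\Gamma$ by $o(1)$ near each $\omega_*$ so that it passes through the saddle. Along $\Gamma$, the second derivative of $S$ there tends to $-\sigma$, which has negative real part. Laplace's method shows that each saddle contributes $A_*(\omega_*^j+o(1))$ to \eqref{eq:moments}, with $A_*\ne0$ independent of $j$. The rest of the contour contributes $o(\max|A_*|)$.

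With one saddle, the integral for $j=0$ cannot vanish. With two saddles $\omega_\pm$, both $A_++A_-$ and $\omega_+A_++\omega_-A_-$ would be $o(\max|A_\pm|)$. This is impossible because $\omega_+\ne\omega_-$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pearcey}]
\emph{Upper bound.} Let $D=2\lfloor d/2\rfloor$ and $p=(x^2-1)^{D/2}$. In \eqref{eq:int} put
\[
w=iD^{-1/4}y,\qquad t^{-1}=D-\tau\sqrt D,\qquad z=-tD^{1/4}\xi .
\]
Up to a nonvanishing holomorphic factor, $T_tp(z)$ becomes
\[
\int_\R\big(1+y^2/\sqrt D\big)^{D/2}e^{-\sqrt D\,y^2/2}\,e^{\tau y^2/2+i\xi y}\,dy .
\]
The logarithm of the product of the first two factors is concave in $y^2$ and tends to $-y^4/4$. So for each $R$ it is eventually bounded by $C_R-Ry^2$. The integral therefore tends to $P(\xi,\tau)$ locally uniformly.

At a multiple zero of $P$, the third-order equation gives $\partial_\xi^2P\ne0$, and hence $\partial_\tau P\ne0$. The multiple zero is thus isolated and persists. Since $\sqrt D\arg t\to\im\tau$, we obtain $\limsup\sqrt d\,\theta_d\le\tau_*$.

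\medskip\noindent\emph{Lower bound.} Work along a subsequence on which $\sqrt d\,\theta_d$ tends to its lower limit, and let $\epsilon=\tan\theta_d$. By Theorem \ref{thm:two}, there is a polynomial $p=(x-a)^k(x-b)^l$, with $k+l=d$, that has a collision at time $1+i\epsilon$. Apply Proposition \ref{prop:compact}. Write $G=T_\sigma F_\infty$ and $t_0=1-\epsilon$, and put
\[
A=\sqrt\epsilon\,(u-t_0v-a),\qquad B=\sqrt\epsilon\,(u-t_0v-b),\qquad V=t_0\sqrt\epsilon\,v .
\]
Define the real monic cubic
\[
\chi(\omega)=(A+\omega)(B+\omega)(\omega-V)+t_0\epsilon\big(k(B+\omega)+l(A+\omega)\big),
\]
and write it as $\omega^3+\chi_2\omega^2+\chi_1\omega+\chi_0$.

The polynomial $p$ satisfies $(x-a)(x-b)p'=(k(x-b)+l(x-a))p$. By \eqref{eq:comm}, this becomes
\begin{equation}\label{eq:ode}
\chi(\Theta)F=\epsilon(A+\Theta)(B+\Theta)(xF),\qquad \Theta=\epsilon x-t_0\partial_x .
\end{equation}
Eliminating $V$ between $\chi_1$ and $\chi_2$ gives
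\begin{equation}\label{eq:AB}
A^2+AB+B^2=t_0\epsilon d+\chi_2(A+B)-\chi_1 .
\end{equation}

Let $M=\max(1,|\chi_0|,|\chi_1|,|\chi_2|,\epsilon|AB|)$. By \eqref{eq:AB}, $|A|+|B|=O(M+\sqrt{\epsilon d})$, so $\epsilon(|A|+|B|)/M\to0$. Divide \eqref{eq:ode} by $M$, pass to a subsequential limit, and apply $T_\sigma$. We obtain
\[
\tilde\chi(-\partial_x)G=\tilde q\,(x-\sigma\partial_x)G,
\]
where $\tilde\chi=\lim\chi/M$ and $\tilde q=\lim\epsilon AB/M$ are real and not both zero.

Suppose $\deg\tilde\chi\le2$. Since $\sigma\notin\R$, the last display is then a nontrivial equation of order at most two with constant leading coefficient. The multiple zero of $G$ would force $G\equiv0$, which is false. Hence $\deg\tilde\chi=3$, that is, $M$ is bounded.

We may now assume $\chi\to\chi_\infty$ and $\epsilon AB\to q$. Since $|AB|\le A^2+AB+B^2$, equation \eqref{eq:AB} gives
\begin{equation}\label{eq:q}
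|q|\le\lim d\epsilon^2 .
\end{equation}

\emph{The case $q=0$ cannot occur.} In this case $\chi_\infty(-\partial_x)F_\infty=0$. By Hurwitz's theorem, $F_\infty$ has only real zeros.

If $\chi_\infty$ has three real roots, then $F_\infty$ has at most two zeros, by Rolle's theorem. By Hadamard's theorem it is a real exponential times an element of $\Pp_2$. As $\theta_2=\pi$, the function $G$ has no multiple zero.

Otherwise $F_\infty$ is either a pure exponential, so that $G$ has no zeros, or a multiple of
\[
e^{rx}\big(\cos(\varkappa x+\varphi)+\beta e^{sx}\big)
\]
with real parameters and $\varkappa>0$. If $\beta s\neq0$, its zeros have positive density on one half-line and are finite in number on the other. This contradicts Lindel\"of's theorem that the sums $\sum_{0<|x_j|\le R}1/x_j$ over the zeros of a function of exponential type are bounded \cite{Lev}. So we may take $s=0$, and then $|\beta|\le1$. The function $G$ is a multiple of
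\[
e^{rx}\big(\cos(\varkappa x+\varphi')+\beta e^{-\sigma\varkappa^2/2}\big)
\]
for some $\varphi'\in\C$. Since $|\beta e^{-\sigma\varkappa^2/2}|<1$, it again has no multiple zero.

\emph{The case $q\neq0$.} Now \eqref{eq:AB} shows that $|A|$ and $|B|$ are both of order $\epsilon^{-1/2}$. In \eqref{eq:int}, put $w=u-t_0v+\omega/\sqrt\epsilon$. This shows that $F(x)$ is a constant multiple of
\[
e^{\epsilon x^2/2t_0}\int_{i\R}E(\omega)\,e^{-\omega x/t_0}\,d\omega,
\]
where
\[
E(\omega)=\Big(1+\frac\omega A\Big)^k\Big(1+\frac\omega B\Big)^l\exp\frac{\omega^2-2V\omega}{2t_0\epsilon}.
\]
We have $E(0)=1$ and
\[
\frac{E'(\omega)}{E(\omega)}=\frac{\chi(\omega)}{t_0\epsilon(A+\omega)(B+\omega)}\longrightarrow\frac{\chi_\infty(\omega)}q
\]
locally uniformly. So $E$ tends to $E_\infty=\exp(\omega^4/4q+\cdots)$, the exponential of a real quartic.

The function $\log|E(iy)|$ is concave in $y^2$. This forces $q<0$, and it provides domination as in the upper bound. Consequently $G(x)$ is a nonzero multiple of
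\[
\int_{i\R}E_\infty(\omega)\,e^{-\omega x-\sigma\omega^2/2}\,d\omega .
\]
Substitute $\omega=\omega_1+i|q|^{1/4}y$, where the real number $\omega_1$ is chosen to remove the cubic term. Then $G(x)$ becomes an exponential factor times $P(\xi,\tau)$, where $\xi$ is a nonconstant affine function of $x$ and $\im\tau=|q|^{1/2}$.

Since $G$ has a multiple zero, \eqref{eq:q} and the upper bound give
\[
\tau_*\le|q|^{1/2}\le\liminf\sqrt d\,\theta_d\le\limsup\sqrt d\,\theta_d\le\tau_* .
\]
Equality holds throughout, so $\tau_*=|q|^{1/2}$ is positive and attained. The last assertion of the theorem follows from Theorem \ref{thm:half}.
\end{proof}

\section{Further perspectives}\label{sec:further}

\subsection{Entropy and Fisher information}

For monic $p$ of degree $d$ with nonnegative roots, the rectangular entropy of \cite{CM} can be written along the flow \eqref{eq:B} as
\[
H(t)=\frac{n+1}2\log|p(0,t)|+\frac12\log\operatorname{Disc}_xp(x,t),\qquad t>0 .
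\]
The rectangular Fisher information is $I=H'$. It is shown in \cite[Section 3.1]{CM} that $I>0$ and $I'\le0$. Our results limit how far this pattern of signs can continue.

\begin{corollary}
Let $d\ge2$ and $n\ge0$. For every such $p$, the function $I$ extends holomorphically to the sector $|\arg t|<\theta_{d,n}$, and no larger sector has this property. If $\theta_{d,n}<\pi/2$, then $I$ fails to be completely monotone on $(0,\infty)$ for some $p$. This happens for every $n$ when $d\ge8$, and for all sufficiently large $n$ when $d\ge3$.
\end{corollary}

\begin{proof}
The function $I$ is rational. Its poles are exactly the zeros of $p(0,t)\operatorname{Disc}_xp(x,t)$, because all residues are positive. This proves the first statement. The second follows because, by Bernstein's theorem, a completely monotone function extends holomorphically to $\re t>0$.

Under the ordinary flow, $(x^2-1)^4$ remains even, and its value at the origin is
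\[
1+4t+18t^2+60t^3+105t^4 .
\]
Since $4\cdot18\cdot60<60^2+105\cdot4^2$, the Routh--Hurwitz criterion gives a zero with $\re t>0$. So $\theta_{d,n}\le\theta_8<\pi/2$ for $d\ge8$. For $d\ge3$, Theorem \ref{thm:half} gives $\lim_n\theta_{d,n}\le5\pi/12$.
\end{proof}

\subsection{Remaining questions}

Theorem \ref{thm:two} does not say which of the $\lfloor d/2\rfloor$ discriminants gives the minimum. For even $d$ we expect the extremal collision to be that of $(x^2-1)^{d/2}$ at the origin, as it is for $d=4$. This would identify $\tau_*$ as the least absolute imaginary part of a zero of $P(0,\tau)$, which is a parabolic cylinder function up to an exponential factor. We have proved only that $\tau_*$ is at most this number.

For the rectangular flow, Theorem \ref{thm:rect} reduces $\theta_{d,n}$, after scaling, to finitely many one-parameter families. We have evaluated its sharp constant only in the iterated limit $n\to\infty$, $d\to\infty$. The dependence of the constant on a fixed limiting ratio $d/n$ remains to be found.

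\end{document}
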